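\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\playere}{\ensuremath{\mathit{Player}_\exists}}
\newcommand{\playerf}{\ensuremath{\mathit{Player}_\forall}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\En}{\mathsf{Enabled}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\Err}{\mathit{Err}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\fuel}{\mathit{fuel}}
\newcommand{\waste}{\mathit{waste}}
\newcommand{\load}{\mathit{load}}
\newcommand{\start}{\mathit{start}}
\newcommand{\halt}{\mathit{halt}}
\newcommand{\step}[1]{\stackrel{#1}{\Rightarrow}}

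\title{An Elementary Treatment of Lossy Channel Games\\
under Incomplete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Dimitrova and Finkbeiner
on lossy channel games under incomplete information with a finite message
alphabet. The theorem says that visible safety and reachability objectives are
decidable, that a finite-state winning strategy for them can be computed
whenever an observation-based winning strategy exists, and that visible weak
parity objectives are undecidable. The original proof uses
better-quasi-orderings and a fixpoint computation on sets of sets of
upward-closed sets. Ours needs only Higman's lemma, compactness and the
undecidability of halting for two-counter machines. Its main step is to show,
by taking a finite subcover, that in a safety game finitely many strategies
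dominate all the others.
\end{abstract}

\section{Introduction}

A lossy channel system consists of finite automata that exchange messages over
unbounded FIFO channels, from which any message may disappear. Reachability and
termination are decidable for these systems~\cite{AJ96}. Synthesizing one of
the automata leads to a game, which Abdulla, Bouajjani and d'Orso~\cite{ABd08}
studied under perfect information. Dimitrova and Finkbeiner~\cite{DF13} (see
also~\cite{Dim14}) considered a player who sees only the location and actions
of one process and the heads of some channels. For finite message alphabets and
objectives defined in terms of observations, they showed that safety and
reachability games are decidable, with computable finite-state winning
strategies, and that weak parity games are undecidable.

The hardest part of their argument concerns safety. It passes to a game with
idle moves and a second notion of observation, and computes a backward fixpoint
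on sets of sets of upward-closed sets of states. Termination comes from the
theory of better-quasi-orderings, correctness from counterexample trees, and
the finite-state strategy from a further construction.

We prove the whole theorem without these tools. For safety we work with
strategies instead of the player's knowledge. By Higman's lemma, finitely many
finite paths account for all the states from which a given strategy loses. Any
strategy that agrees with it along these paths is therefore no better. By
compactness, finitely many strategies dominate all the others, and they serve
as the memory states of a winning strategy. For reachability, a cut-and-paste
argument gives a computable bound on the time needed to win. Both games can
then be solved by exhaustive search. Undecidability follows from a direct
reduction with four channels and one message.

Several ingredients are borrowed. Running two searches side by side is a
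familiar method for channel and counter systems~\cite{Pac87,Sch10}. The
backward iteration in Lemma~\ref{lem:check} and the search for a cycle in
Lemma~\ref{lem:lean} follow~\cite{AJ96}. For reachability we keep
from~\cite{DF13} the idea of stopping when a knowledge set~\cite{Rei84}
includes an earlier one, though we do not build or solve a game on these sets.
Our reduction is a version of Mayr's proof that structural termination of lossy
counter machines is undecidable~\cite{May03}. The closest relatives of the
safety argument that we know are~\cite{BLT22} and~\cite{CKL23}. Bouyer, Le Roux
and Thomasset~\cite{BLT22} also obtain finite memory by repeatedly switching to
one of finitely many representatives, under the assumption that the residuals
of the winning condition are well partially ordered. Czerwi\'nski et
al.~\cite{CKL23} use limits of converging sequences to obtain finitely
represented invariants of well-structured systems. We invoke no result of these
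papers.

\section{Lossy Channel Games and Observation-Based Strategies}

We recall the model of~\cite{DF13} in lighter notation.

\begin{definition}
A \emph{partially specified lossy channel system} has a finite set $C$ of
channels, a finite set $M$ of messages, and two processes $p\in\{0,1\}$.
Process $p$ is a finite automaton with locations $Q_p$, an initial location,
and transition labels $\Sigma_p$, where $\Sigma_0\cap\Sigma_1=\emptyset$. A
subset $\Sigma_\exists\subseteq\Sigma_0$ of labels is \emph{controllable}. Each
transition specifies a guard and an operation for each channel. The guard is
``true'', ``the channel is empty'' or ``the head is $m$''. The operation
appends a message $m$, reads (removes) a message $m$ at the head, or does
nothing.
\end{definition}

\begin{definition}
Fix such a system and a set $C_\obs\subseteq C$ containing every channel that
process $0$ tests or reads. The associated \emph{lossy channel game structure
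with incomplete information} is as follows.
\begin{itemize}
\item The set $S$ of \emph{states} consists of the tuples $(p,q_0,q_1,w)$,
where $p$ is the process that moves next, $q_i\in Q_i$ and $w:C\to M^*$. We
write $S_p$ for the states in which $p$ moves. The set $I$ consists of the two
states with initial locations and empty channels.
\item There is a \emph{step} $s\step{a}s'$ from $s\in S_p$ if $s'$ arises by
deleting any messages, firing an $a$-labeled transition of process $p$, again
deleting any messages, and choosing the next process arbitrarily.
\item The \emph{observation} $\obs(s)$ consists of $p$, $q_0$ and, if $p=0$,
the head of each channel in $C_\obs$ ($\epsilon$ for an empty channel). We put
$O=\obs(S_0)$.
\end{itemize}
\end{definition}

An observation $o\in O$ determines the set $\En(o)\subseteq\Sigma_0$ of labels
of transitions that can fire without a preceding loss. On observing $o$,
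\playere\ makes a choice $c\in\Act_\exists(o)$. This nonempty set consists of
$\En(o)\cap\Sigma_\exists$ and, unless $\En(o)$ is a nonempty subset of
$\Sigma_\exists$, an extra symbol $\bot$. The opponent \playerf\ then picks a
step whose label lies in
\[
\Act_\forall(o,c)=(\{c\}\cap\Sigma_\exists)\cup(\En(o)\setminus\Sigma_\exists).
\]
In $S_1$, \playerf\ picks any step, and \playere\ does not notice that it has
taken place.

A \emph{path} is a finite or infinite sequence
$s_0\step{a_0}s_1\step{a_1}\cdots$ of steps, starting anywhere. Its length is
its number of steps, which may be zero. Its \emph{history} is the word over
$O\times\Sigma_0$ that lists the pairs $(\obs(s_i),a_i)$ for the steps with
$s_i\in S_0$. An \emph{(observation-based) strategy} $f$ assigns a choice
$f(h,o)\in\Act_\exists(o)$ to each $h\in(O\times\Sigma_0)^*$ and $o\in O$. A
path is an \emph{$f$-path} if $a\in\Act_\forall(o,f(h,o))$ for every prefix
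$h\,(o,a)$ of its history. Note that this condition depends only on the history.
An $f$-path is \emph{maximal} if it is infinite or has no extension to a longer
$f$-path. The \emph{plays} of $f$ are the maximal $f$-paths from $I$. Every
$f$-path from $I$ is a prefix of a play.

A strategy $f$ is \emph{finite-state} if there is a deterministic finite
automaton over $O\times\Sigma_0$ such that $f(h,o)$ depends only on $o$ and on
the \emph{memory state} that the automaton reaches on $h$.

\begin{rem}
The sequence $\obs^+(\pi)$ of~\cite{DF13} is the history of $\pi$ followed by
its last observation, so our strategies are the $\obs^+$-consistent strategies
of that paper. Writing the choice $f(h,o)$ on each transition of the automaton
gives a finite-state strategy in the format used there.
\end{rem}

A set of states is \emph{visible} if membership in it depends only on the
observation. A strategy wins the \emph{safety game} for a visible set $\Err$ if
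none of its plays visits $\Err$. It wins the \emph{reachability game} for a
visible set $\Goal$ if all its plays, finite or infinite, visit $\Goal$. A
\emph{visible priority function} assigns a natural number to each observation.
A strategy wins the corresponding \emph{weak parity game} (\emph{parity game})
if, on each of its infinite plays, the least priority that occurs (occurs
infinitely often) is even.

\section{Search Procedures for Safety and Reachability Games}

\myparagraph{Well-quasi-orderings and compactness}
A quasi-ordering is a \emph{well-quasi-ordering} (WQO) if every infinite
sequence $x_0,x_1,\ldots$ has $x_i\le x_j$ for some $i<j$. Finite products of
WQOs are WQOs. In a WQO, each upward-closed set is the upward closure of a
finite set, and each increasing chain of upward-closed sets is eventually
constant. Higman's lemma~\cite{Hig52} states that if $X$ is a WQO then so is
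$X^*$, where $u\le v$ means that $u$ is letterwise below a subsequence of $v$.

Write $s\preceq t$ if the states $s$ and $t$ have the same locations and the
same observation, and each channel content of $s$ is a subsequence of the
corresponding one of $t$. By Higman's lemma, $\preceq$ is a WQO on $S$. Since
messages can be lost at both ends of a step,
\begin{equation}\label{eq:loss}
t\succeq s\step{a}s'\succeq t'\quad\text{implies}\quad t\step{a}t'.
\end{equation}
So we may enlarge the first state of a path, or shrink its last state, without
changing its labels or observations.

Each state has a finite, computable set of outgoing steps. We can therefore
list the paths of a given length from a given state, and we can apply K\"onig's
lemma to trees of paths.

The set of all strategies is the product $\prod_{(h,o)}\Act_\exists(o)$ of
finite sets, so it is compact in the product topology. For a finite path $\pi$,
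let $[\pi]$ be the set of strategies $f$ for which $\pi$ is an $f$-path. This
set is open, because membership in it depends on finitely many values of $f$.

\myparagraph{Games with safety objectives}
Fix a visible set $\Err$. Let $\Safe(f)$ be the set of states from which no
$f$-path visits $\Err$, so that $f$ wins iff $I\subseteq\Safe(f)$. We say that
$f$ \emph{dominates} $f'$ if $\Safe(f')\subseteq\Safe(f)$.

\begin{lemma}\label{lem:dominate}
There is a finite set $F$ of strategies such that every strategy is dominated
by a member of $F$.
\end{lemma}
\begin{proof}
Let $f$ be a strategy. By~\eqref{eq:loss}, $S\setminus\Safe(f)$ is
upward-closed, so it is the upward closure of finitely many states
$s_1,\ldots,s_r$. Choose a finite $f$-path $\pi_i$ from each $s_i$ to $\Err$.
The set $V_f=[\pi_1]\cap\dots\cap[\pi_r]$ is open and contains $f$. If
$f'\in V_f$, then the upward-closed set $S\setminus\Safe(f')$ contains every
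$s_i$, so $f$ dominates $f'$. By compactness, finitely many of the sets $V_f$
cover all strategies.
\end{proof}

\begin{lemma}\label{lem:memory}
If some strategy wins the safety game, then some finite-state strategy does.
\end{lemma}
\begin{proof}
For a strategy $f$ and a letter $x\in O\times\Sigma_0$, define the strategy
$f_x$ by $f_x(h,o)=f(xh,o)$. Take $F$ as the set of memory states, and start in
a member that dominates a winning strategy. In memory state $f$, answer the
observation $o$ by $f(\epsilon,o)$, and on reading $x$ move to a fixed member
of $F$ that dominates $f_x$.

We claim that throughout each play the current state $s$ and memory state $f$
satisfy $s\in\Safe(f)$, and hence $s\notin\Err$. This holds initially. Suppose
it holds before a step from $s$ to $s'$. If $s\in S_1$, the memory state stays
$f$. The step followed by any $f$-path is an $f$-path, so $s'\in\Safe(f)$. If
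$s\in S_0$ and the step produces the letter $x$, then the step followed by any
$f_x$-path is an $f$-path. So $s'\in\Safe(f_x)$, and the new memory state
dominates $f_x$.
\end{proof}

We do not need to compute $F$, because candidate strategies can be tested.

\begin{lemma}\label{lem:check}
It is decidable whether a given finite-state strategy wins the safety game.
\end{lemma}
\begin{proof}
Consider pairs $(z,s)$ of a memory state and a state, well-quasi-ordered by
equality on $z$ and $\preceq$ on $s$. Let $U_k$ be the set of pairs from which
the strategy allows a path to $\Err$ of length at most $k$. Membership in $U_k$
is decidable, and $U_k$ is upward-closed by~\eqref{eq:loss}. Hence
$U_k=U_{k+1}$ for some $k$. Each set of the chain consists of the previous one
and its predecessors, so the chain is constant from any such $k$ on. The
strategy then wins iff $U_k$ contains neither of the two initial pairs.

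It remains to test whether $U_k=U_{k+1}$. A path of length at most $k$ inspects
at most $2k+1$ messages per channel: the heads in its states, and the heads at
the moments when its transitions fire. Removing, throughout the path, all other
messages of the first state leaves a path with the same labels and
observations. Thus the minimal elements of $U_k$ have at most $2k+1$ messages
per channel, and it suffices to compare $U_k$ and $U_{k+1}$ on the finitely
many pairs with at most $2k+3$ messages per channel.
\end{proof}

Our procedure performs the following two tests for $n=1,2,\ldots$ until one of
them succeeds.
\begin{itemize}
\item[(a)] If some strategy with at most $n$ memory states wins, output it.
\item[(b)] If every strategy $f$ has an $f$-path of length at most $n$ from $I$
to $\Err$, report that no strategy wins.
\end{itemize}

\begin{proposition}\label{prop:safety}
For every visible set $\Err$, the procedure decides the safety game, and it
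outputs a finite-state winning strategy if any strategy wins.
\end{proposition}
\begin{proof}
Test (a) is effective by Lemma~\ref{lem:check}. Test (b) is effective because
it involves only finitely many paths and the values of $f$ on histories shorter
than $n$. Either answer is clearly correct. If some strategy wins, (a) succeeds
for some $n$ by Lemma~\ref{lem:memory}. Otherwise the open sets $[\pi]$, for
finite paths $\pi$ from $I$ to $\Err$, cover all strategies. Finitely many of
them suffice, so (b) succeeds for some $n$.
\end{proof}

\myparagraph{Games with reachability objectives}
Fix a visible set $\Goal$. Call a path \emph{pending} if it starts in $I$ and
does not visit $\Goal$. A strategy $f$ wins iff no maximal $f$-path is pending.
In that case there are only finitely many pending $f$-paths, by K\"onig's
lemma.

For $h\in(O\times\Sigma_0)^*$, let $P(h)$ be the set of finite pending paths
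whose history is a prefix of $h$. Let $K(h)$ be the set of last states of those
whose history equals $h$. Neither set refers to a strategy. The set $K(h)$ is
downward-closed, by~\eqref{eq:loss} and because initial states are minimal.
Write $g<g'$ if $g$ is a proper prefix of $g'$. We call $h$ \emph{lean} if
$P(h)$ is finite and there are no $g<g'\le h$ with $K(g)\subseteq K(g')$.

\begin{lemma}\label{lem:lean}
There are finitely many lean histories, and their list can be computed.
\end{lemma}
\begin{proof}
If $P(h)$ is infinite, K\"onig's lemma gives an infinite pending path whose
history is a prefix of $h$. From some point on only process $1$ moves, and
beyond that point there are $i<j$ with $s_i\preceq s_j$. By~\eqref{eq:loss}, the
step into $s_j$ can be redirected to $s_i$. So some path in $P(h)$ ends in a
cycle of steps of process $1$. Conversely, such a cycle can be repeated and
makes $P(h)$ infinite. Listing $P(h)$ by increasing length, we therefore either
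meet such a cycle or exhaust $P(h)$. In the latter case we know $K(g)$ for all
$g\le h$. Hence leanness is decidable.

The lean histories are closed under prefixes, so they form a finitely branching
tree. Suppose it has an infinite branch $h_0<h_1<\cdots$. Write each finite set
$K(h_i)$ as a word over $S$. Higman's lemma gives $i<j$ such that each state of
$K(h_i)$ is below a state of $K(h_j)$. Then $K(h_i)\subseteq K(h_j)$, a
contradiction. So the tree is finite, and we can compute it level by level.
\end{proof}

\begin{lemma}\label{lem:cut}
If some strategy wins the reachability game, then there is a winning strategy
$f$ such that every pending $f$-path has a lean history.
\end{lemma}
\begin{proof}
Let $H(f)$ be the set of histories of pending $f$-paths. For a winning $f$ it
is finite and closed under prefixes. Choose a winning $f$ that minimizes
$|H(f)|$. For $h\in H(f)$, all paths in $P(h)$ are pending $f$-paths, so $P(h)$
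is finite. It remains to rule out $g<g'$ in $H(f)$ with $K(g)\subseteq K(g')$.
Given such a pair, define
\[
f'(gu,o)=f(g'u,o),\qquad f'(h,o)=f(h,o)\ \text{ if $h$ does not begin with $g$.}
\]

Each pending $f'$-path $\pi$ yields a pending $f$-path $\hat\pi$. If the
history of $\pi$ does not begin with $g$, take $\hat\pi=\pi$. If the history is
$gu$, take a finite prefix of $\pi$ with history $g$. Its last state lies in
$K(g)\subseteq K(g')$, so we can replace this prefix by a pending path with
history $g'$ and the same last state. The result $\hat\pi$ has history $g'u$,
and it is an $f$-path by the definition of $f'$ and because $g'\in H(f)$.

If $\pi$ is infinite, so is $\hat\pi$. If $\pi$ is finite, the two paths end in
the same state, and $f'$ allows the same steps after $\pi$ as $f$ does after
$\hat\pi$. Since $\hat\pi$ is not maximal, neither is $\pi$, and so $f'$ wins.
But replacing an initial $g$ by $g'$, and leaving other histories unchanged,
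maps $H(f')$ injectively into $H(f)\setminus\{g\}$. This contradicts the choice
of $f$.
\end{proof}

Our procedure uses Lemma~\ref{lem:lean} to compute a number $N$ that bounds the
lengths of the paths in $P(h)$ for all lean $h$. It fixes a default choice for
each observation and goes through the finitely many strategies that make the
default choices on all histories longer than $N$. It outputs the first such $f$
for which
\begin{quote}
$(*)$\quad no pending $f$-path has length $N+1$, and no shorter one is a maximal
$f$-path.
\end{quote}
If there is none, it reports that no strategy wins.

\begin{proposition}\label{prop:reach}
For every visible set $\Goal$, the procedure decides the reachability game, and
it outputs a finite-state winning strategy if any strategy wins.
\end{proposition}
\begin{proof}
Condition $(*)$ is decidable and implies that $f$ wins. Each candidate is
finite-state, as it only has to remember histories of length at most $N$. If
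some strategy wins, then the strategy of Lemma~\ref{lem:cut} satisfies $(*)$.
Since $(*)$ depends only on the values of $f$ on histories of length at most
$N$, one of the candidates satisfies it too.
\end{proof}

\myparagraph{Games with parity objectives}
A \emph{two-counter machine} is a finite automaton each of whose transitions
increments a counter, decrements a positive counter, or tests that a counter is
zero. It has distinct locations $\start$ and $\halt$, and no transition leaves
$\halt$. It \emph{halts} if it can reach $\halt$ from $\start$ with both
counters initially zero. This property is undecidable~\cite{Min67}.

Given such a machine, we build a game with a single message, called a token,
and four observable channels $x_1$, $x_2$, $\fuel$ and $\waste$. To \emph{move}
a token is to read it from one channel and append it to another in one
transition. Process $1$ has no transitions. Process $0$ has the locations of
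the machine, a new initial location $\load$, and the following transitions.
\begin{itemize}
\item At $\load$, a loop appends a token to $\fuel$, and a transition that does
nothing leads to $\start$.
\item An increment of counter $i$ moves a token from $\fuel$ to $x_i$. A
decrement moves a token from $x_i$ to $\waste$. A zero test requires $x_i$ to
be empty and moves a token from $\fuel$ to $\waste$.
\item At $\halt$, three loops move a token to $\fuel$ from $x_1$, $x_2$ and
$\waste$, respectively. A \emph{restart} transition requires $x_1$ and $x_2$ to
be empty and leads to $\start$.
\end{itemize}
The priority is $2$ when process $0$ is at $\load$ and $1$ otherwise, so it is
visible. We put $\Sigma_\exists=\emptyset$.

\begin{proposition}\label{prop:parity}
It is undecidable whether \playere\ has a winning strategy in a given weak
parity game with a visible priority function. The same holds for parity games.
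\end{proposition}
\begin{proof}
In the game above the only strategy always chooses $\bot$. Under either winning
condition, it loses iff some infinite play leaves $\load$. We show that such a
play exists iff the machine halts.

Suppose the machine halts in $n$ steps. Then \playerf\ always schedules process
$0$, loses no tokens, and loads $n$ of them. He simulates the halting run,
returns all tokens to $\fuel$, restarts, and repeats this forever.

Conversely, take an infinite play that leaves $\load$. From then on every
transition preserves the total number of tokens and every loss decreases it, so
some suffix of the play has no losses. In this suffix, each step taken from a
location other than $\halt$ decreases $2|\fuel|+|x_1|+|x_2|$, and each loop at
$\halt$ decreases $|x_1|+|x_2|+|\waste|$. So the play can neither avoid $\halt$
forever nor stay there forever. The suffix therefore contains a restart and a
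next visit to $\halt$. The part in between begins with $x_1$ and $x_2$ empty
and has no losses, so it is a halting run of the machine.
\end{proof}

\myparagraph{The main theorem}
Propositions~\ref{prop:safety}, \ref{prop:reach} and~\ref{prop:parity} together
give the result of~\cite{DF13}.

\begin{theorem}[Dimitrova and Finkbeiner]
Consider lossy channel game structures with incomplete information over finite
message alphabets.
\begin{itemize}
\item Given a visible safety or reachability objective, one can decide whether
\playere\ has an observation-based winning strategy and, if so, compute a
finite-state one.
\item For visible weak parity objectives, the existence of an observation-based
winning strategy is undecidable.
\end{itemize}
\end{theorem}

\section{Conclusion}

We have derived the theorem of Dimitrova and Finkbeiner from Higman's lemma,
compactness and the halting problem. Visible safety games are decidable because
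finitely many strategies dominate all the others, and visible reachability
games because a smallest winning strategy wins within a computable number of
steps. Neither argument needs better-quasi-orderings. Our procedures are
exhaustive searches, chosen for the brevity of their correctness proofs. For an
implementation, the symbolic algorithms of~\cite{DF13} remain the natural
starting point.

\end{document}
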